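# The Price of Containing LoRA in a Global Factorization: Padding, Granularity, and Induced Matchings

Claude

*Autonomous unpublished manuscript*

## Abstract

Global Factorized Adaptation (GFA) reads the updates of $N$ modules from one low-rank matrix. Its budget steps are about $\sqrt N$ times finer than LoRA's, but its published layouts miss some LoRA updates badly. We study how far this separation can be strengthened or removed when every placement of the coordinates is allowed. We consider $d\times d$ modules and LoRA of uniform rank $s$. For every $\varepsilon>0$, large $N$, and $d\ge\sqrt N$, we construct a layout whose steps are $(1-\varepsilon)\sqrt N$ times finer than LoRA's. It gives generically full-rank modules at global rank one, and it contains LoRA exactly at $N^\varepsilon$ times LoRA's budget. This factor cannot be made constant. For $d\ge(sN)^{10}$, every layout with $\Omega(\sqrt N)$ times finer steps and a constant multiple of LoRA's budget captures only a vanishing fraction of the energy of some LoRA update. The proof extends the Ruzsa–Szemerédi induced matching theorem to approximate matrix completion. For steps that are finer by a fixed integer $g$, the optimal factor tends to exactly $2-1/g$ as $d\to\infty$, provided $g\binom{2g-1}{g}$ divides $N$.

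## 1 Introduction

LoRA (Hu et al., 2022) gives each adapted weight matrix its own pair of factors. GFA (Anonymous, 2027), a configuration of SuperLoRA (Chen et al., 2024), places all update coordinates in one $m\times k$ matrix and factors that matrix. With a near-square layout, one unit of global rank costs about $\sqrt N$ times less than one unit of LoRA rank. Under an arithmetic condition, the module updates also have full rank generically.

GFA gives up something in return. Proposition 4.2 of Anonymous (2027) exhibits unit-norm LoRA updates at squared distance at least $0.51$ (Qwen) and $0.72$ (Llama) from every GFA update of the same budget. That result concerns two row-major layouts, and other layouts behave differently. If the modules are placed along a block diagonal, GFA is exactly LoRA, although the finer budget steps are then lost. This leads to the question we study:

*How many parameters does a global factorization need in order to contain LoRA while keeping its finer budget steps?*

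The answer depends on the *padding*, the cells of the global matrix that no module reads. GFA confines padding to one row. For wide modules, every such layout needs at least $\sqrt N$ times LoRA's budget, in any order of the coordinates. Leaving an arbitrarily small constant fraction of the cells unused, in a suitable pattern, lowers this factor to $N^{o(1)}$. Our contributions, for $d\times d$ modules and uniform LoRA rank $s$, are the following.

- **A construction.** For large $N$ and $d\ge\sqrt N$, one layout keeps nearly all of GFA's granularity, has generically full-rank modules, and contains LoRA at $N^\varepsilon$ times its budget (Theorem 4.1).
- **A lower bound for all layouts.** For large $N$ and $d\ge(sN)^{10}$, the separation holds for every layout of granularity $\Omega(\sqrt N)$ and every constant budget ratio, with squared distance arbitrarily close to $1$ (Theorem 4.2). Its core is a matrix strengthening of the induced matching theorem (Theorem 4.3).
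- **Sharp constants.** We determine the optimal factor at fixed integer granularity, for suitable $N$ and in the wide limit (Theorem 4.4). For the two published layouts we raise $0.51$ and $0.72$ to $0.988$ and $0.993$, both within $0.002$ of optimal (Proposition 4.6).

## 2 Related Work

Our question comes from parameter-efficient fine-tuning. The tools come from extremal graph theory and matrix approximation.

**Global reshaping and factorization.** Chen et al. (2024) compare reshaping, shuffling, and projection experimentally. The closest work is Anonymous (2027), which defines the representable sets and separates them using sparse witnesses. Propositions 4.5 and 4.6 refine that argument. Its spectral lower bound uses only the complete rows of the global matrix, so it gives no information when every row contains padding.

**Induced matchings.** Ruzsa and Szemerédi (1978) proved that an $n$-vertex graph whose edges split into $O(n)$ induced matchings has $o(n^2)$ edges. Alon, Moitra, and Sudakov (2012) found nearly complete graphs that split into $n^{1+o(1)}$ induced matchings. Fischer et al. (2002) and Fox, Huang, and Sudakov (2017) studied matchings of linear size. The latter paper proves the graph version of our bound $2-1/g$ and attains it with Kneser graphs. We use these graphs without improving them. Our lower bounds extend the graph bounds to arbitrary real factors and arbitrary placements of the coordinates.

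**Sharing one resource among many tasks.** Serving a whole induced matching at once is a known device in shared channels (Birk et al., 1993) and coded caching (Shanmugam et al., 2017). It is also used to extract independent products from matrix multiplication (Coppersmith & Winograd, 1990). Proposition 3.1 applies this device to adapters.

**Matrix completion.** Our lower bound adapts three ideas. The first is the coherence-reducing reweighting of Cohen et al. (2015), which we extend to blocks. The second is completion of incoherent matrices on expanders (Bhojanapalli & Jain, 2014). The third is sign-pattern counting for low-rank models (Srebro et al., 2004). Our theorems assume neither incoherence nor bounded factors.

## 3 Method

**Problem setup.** There are $N$ modules of shape $d\times d$, with $D=Nd^2$ coordinates in total. A *layout* $\pi$ is an injection of these coordinates into $[m]\times[k]$. Cells outside its image are padding. Let $\mathcal R_\pi(M)$ be the tuple of updates read from $M\in\mathbb R^{m\times k}$. Writing $r$ for the global rank and $s$ for the LoRA rank, set

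$$\mathcal S_G(\pi,r)=\{\mathcal R_\pi(M):\operatorname{rank}M\le r\},\qquad \mathcal S_L(s)=\{(X_i)_{i=1}^N:\operatorname{rank}X_i\le s\text{ for all }i\}.$$

Distances use the Frobenius norm summed over modules.

**Granularity and price.** The two families have $r(m+k)$ and $2Nds$ parameters. Define

$$G=\frac{2Nd}{m+k},\qquad \operatorname{price}_s(\pi)=\min\Big\{\frac{r}{sG}:\ \mathcal S_L(s)\subseteq\mathcal S_G(\pi,r)\Big\}.$$

The *granularity* $G$ measures how much finer the budget steps are than LoRA's. Since $mk\ge D$, we always have $G\le\sqrt N$. The *overhead* $r/(sG)$ is the ratio of the two budgets, and the *price* is the least overhead at which GFA contains LoRA.

**Layouts from graphs.** A matching in a graph is *induced* if its endpoints span no other edge. Given a bipartite graph with $N$ edges, assign $d$ rows to each left vertex and $d$ columns to each right vertex. Place one module in the block of each edge and leave the other blocks as padding.

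**Proposition 3.1 (Graph layouts).** *Let a bipartite graph have $v$ vertices and $N$ edges, split into $t$ induced matchings, some possibly empty.*

*(a) Its layout has $G=2N/v$ and contains $\mathcal S_L(s)$ at global rank $ts$, for every $s$.*

*(b) A modified layout with $m+k=vd+t+\lceil Nd/t\rceil$ has the same containment property. In it, for every $r\ge1$, almost every pair of global factors makes all modules full rank.*

For example, take a $3\times3$ grid of blocks and leave the diagonal blocks empty. The six modules form three induced matchings $\{(x,y),(y,x)\}$. This gives granularity $2$ at overhead $3/2$.

## 4 Theoretical Analysis

Table 1 collects the bounds. This section states them and describes the arguments. Full proofs are in Appendices A–E.

Table 1: **Bounds on the price.**

| Layouts | Price | Conditions |
|---|---|---|
| Any with padding in one row | $\ge\sqrt N$ | $d^2>Ns(m+k)$ |
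| Best with $G\ge g$, integer $g$ | $\to 2-1/g$ | $g\binom{2g-1}{g}$ divides $N$; $d\to\infty$ |
| Best with $G\ge N^{c_\varepsilon/\log\log N}$ | $\le2+\varepsilon$ | infinitely many $N$ |
| Best with $G\ge\gamma\sqrt N$, fixed $\gamma\in(0,1)$ | $\to\infty$, and at most $N^{o(1)}$ | $d\ge(sN)^{10}$; $N\to\infty$ |

**Containing LoRA at nearly maximal granularity.** Applying Proposition 3.1 to the graphs of Alon, Moitra, and Sudakov gives the upper bound.

**Theorem 4.1 (Containment).** *Let $0<\varepsilon<1/2$, let $N$ be sufficiently large in terms of $\varepsilon$, and let $d\ge\sqrt N$. There is a layout with $G\ge(1-\varepsilon)\sqrt N$ and $\operatorname{price}_s(\pi)\le N^\varepsilon$ for every $s$. At most a $2\varepsilon$ fraction of its cells are padding, and its modules are generically full rank for every $r\ge1$.*

**Separation for every layout.** At constant overhead, even a small fraction of some LoRA update is out of reach.

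**Theorem 4.2 (Universal separation).** *For all $\gamma,\varepsilon\in(0,1)$ and $C\ge1$ there is $N_0$ with the following property. Let $N\ge N_0$, $s\ge1$, and $d\ge(sN)^{10}$. For every layout with $G\ge\gamma\sqrt N$ and every $r\le CsG$, some unit-norm $X\in\mathcal S_L(s)$ satisfies*

$$\operatorname{dist}\big(X,\mathcal S_G(\pi,r)\big)^2\ge1-\varepsilon .$$

The difficulty is that the global matrix may take arbitrarily large values on the padding. The following result handles this for block patterns. A *partial permutation matrix* is a $0/1$ matrix with at most one $1$ in each row and column.

**Theorem 4.3 (Induced matching theorem for approximate completion).** *For all $C\ge1$ and $\varepsilon\in(0,1)$ there is $n_0$ such that the following holds for $n\ge n_0$ and $s\ge1$. Let a partial permutation matrix $X$ be cut into an $n\times n$ grid of blocks $X_{xy}$ of arbitrary sizes, each containing at most $s$ ones. Let $H\subseteq[n]^2$ index the nonzero blocks. Then every real matrix $Z$ of rank at most $Cns$ satisfies*

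$$\sum_{(x,y)\in H}\|X_{xy}-Z_{xy}\|_F^2\ \ge\ \|X\|_F^2-\varepsilon n^2s. \tag{1}$$

This contains the Ruzsa–Szemerédi theorem. Suppose a bipartite graph $H\subseteq[n]^2$ splits into $Cn$ induced matchings. Let $X$ be the identity matrix indexed by its edges, with rows grouped by left endpoint and columns by right endpoint. Let $Z_{ef}$ indicate that $e$ and $f$ lie in the same matching. Then $Z$ has rank at most $Cn$ and the left side of (1) vanishes, so $|H|\le\varepsilon n^2$.

To prove Theorem 4.3, we reweight $Z$ so that no block row or block column dominates its part of a regular partition. On a dense regular pair, the observed blocks then control the unobserved ones (Appendix B). An arbitrary layout has no blocks, so we create them by replacing each row and column of a random LoRA update with a factor of its second-moment matrix (Appendix C).

**The price at fixed granularity.** For exact containment of wide modules, we can identify the best constant.

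**Theorem 4.4 (Fixed granularity).**

*(a) Fix $N$, $s$, and $\varepsilon\in(0,1)$. For all sufficiently large $d$, every layout with $G\ge1$ has $\operatorname{price}_s(\pi)\ge2-1/G-\varepsilon$.*

*(b) If $g\ge1$ is an integer and $g\binom{2g-1}{g}$ divides $N$, then for every $d$ some layout has $G=g$ and $\operatorname{price}_s(\pi)\le2-1/g$ for all $s$.*

*(c) For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that, for infinitely many $N$ and every $d$, some layout has $G\ge N^{c_\varepsilon/\log\log N}$ and $\operatorname{price}_s(\pi)\le2+\varepsilon$ for all $s$.*

In the wide limit, overhead $2$ is therefore a threshold. Any fixed smaller overhead permits only bounded granularity, and any larger overhead permits unbounded granularity.

**Layouts with little padding.** Reordering the coordinates cannot substitute for padding.

**Proposition 4.5.** *If all padding lies in one row and $d^2>Ns(m+k)$, then some unit-norm $X\in\mathcal S_L(s)$ has $\operatorname{dist}(X,\mathcal S_G(\pi,r))^2\ge1-r/(Ns)$ for all $r$. Hence $\operatorname{price}_s(\pi)\ge N/G\ge\sqrt N$.*

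**Proposition 4.6 (The published layouts).** *In Proposition 4.2 of Anonymous (2027), the best constant for the squared distance from a LoRA update to the GFA family lies in $[0.988,0.990]$ on Qwen and in $[0.993,0.994]$ on Llama.*

## 5 Conclusion

For many wide square modules and granularity of order $\sqrt N$, the separation of LoRA from GFA holds for every layout and every constant budget ratio. A padded layout removes it at ratio $N^{o(1)}$. At fixed integer granularity $g$ and suitable $N$, the wide-limit price is $2-1/g$.

We do not determine the growth rate between these two bounds. By Proposition 3.1, any explicit lower bound would also be a quantitative form of the induced matching theorem. Our threshold $N_0$ comes from the regularity lemma, so Theorem 4.2 says nothing about present model sizes. All results concern representable sets, and we make no claim about training. Appendix F shows why a common update scale and a uniform LoRA rank are needed.

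## A Graph Layouts

**Proof of Proposition 3.1.** (a) Write the update of edge $e$ as $U_eV_e^\top$ with inner dimension $s$. Fix one matching. Let $B\in\mathbb R^{m\times s}$ contain $U_e$ in the rows of the left endpoint of each matching edge $e$, and zeros elsewhere. Define $A\in\mathbb R^{s\times k}$ from the $V_e^\top$ and the right endpoints in the same way. Then $BA$ is correct on every block of the matching. Any other nonzero block joins endpoints of two different matching edges, so it is padding. Summing over the $t$ matchings gives a matrix of rank at most $ts$.

(b) Append $t$ rows and $\lceil Nd/t\rceil$ columns. Move the $Nd$ diagonal coordinates of the modules into the new corner, and treat the vacated cells and all other new cells as padding. Given a target, take $BA$ from (a) with inner dimension $ts$. The required corner has $t$ rows, so it equals $B'A'$ with the same inner dimension. Then $\binom{B}{B'}(A\ \ A')$ represents the target.

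The matrix that is $1$ on the corner and $0$ elsewhere has rank one and makes every module the identity. For each $r\ge1$, the product of the module determinants is therefore a nonzero polynomial in the factors. Its zero set has measure zero. □

A partition into induced matchings survives the deletion of vertices or edges. It also lifts, with the same number of matchings, to the *bipartite double cover*, which has edges $(x,y)$ and $(y,x)$ for each original edge $\{x,y\}$.

**Proof of Theorem 4.1.** Theorem 2.6 of Alon et al. (2012) gives an integer $Q\ge2$ and $\delta>0$, depending on $\varepsilon$, with the following property. For every large power $n_1$ of $Q$, some graph on $n_1$ vertices misses at most $n_1^{2-\delta}$ edges and splits into at most $n_1^{1+\varepsilon/2}$ induced matchings.

Put $n=\lceil(1+\varepsilon/2)\sqrt N\rceil$ and choose $n\le n_1<Qn$. Keep any $n$ vertices and pass to the double cover. It has $(1-o(1))n^2\ge N$ edges, and we delete edges until exactly $N$ remain. There are $O(N^{1/2+\varepsilon/4})$ matchings, so Proposition 3.1(b) applies with $t=\lceil N^{(1+\varepsilon)/2}\rceil$.

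Since $d\ge\sqrt N$, we have $t+\lceil Nd/t\rceil=o(\sqrt N d)$. For large $N$ this gives

$$G=\frac{\sqrt N}{1+\varepsilon/2+o(1)}\ge(1-\varepsilon)\sqrt N,\qquad \frac tG\le N^\varepsilon .$$

The occupied fraction is $D/(mk)\ge G^2/N\ge1-2\varepsilon$. □

**Proof of Theorem 4.4(b) and (c).** For (b), use the double cover of the Kneser graph of Fox et al. (2017). Both sides consist of the $g$-subsets of $[2g-1]$, and two subsets are adjacent when they meet in exactly one element. The graph is $g$-regular. The edges with common element $j$ form a matching. It is induced because adjacent subsets that both contain $j$ meet exactly in $j$. Disjoint copies give $N$ edges with $G=g$ and $t=2g-1$.

For (c), fix $c<1/4$. For infinitely many $n$ there are $n$-vertex graphs that split into $t=n^{\Omega(1/\log\log n)}$ induced matchings of size at least $cn$ (Fischer et al., 2002; see Fox et al., 2017, Section 1, for this range of $c$). The double cover has $v=2n$ and $2cnt\le N\le n^2$. Thus $G\ge2ct$ and $t/G\le1/(2c)$. Take $c$ close to $1/4$. □

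## B Approximate Completion of Block Matrices

This appendix proves Theorem 4.3. We write $\mathrm{Id}$ for an identity matrix and $\|\cdot\|_2$ for the operator norm.

We use the regularity lemma (Szemerédi, 1978) in the following form. For every $\rho>0$ there is $L$ such that every $H\subseteq[n]^2$ admits partitions of its two sides, into at most $L$ parts each, for which the pairs of parts $(I,K)$ violating

$$\big\|(\mathbf 1_H(x,y)-\delta_{IK})_{x\in I,\,y\in K}\big\|_2\le\rho\sqrt{|I||K|} \tag{2}$$

cover at most $\rho n^2$ positions. Here $\delta_{IK}$ is the density of $H$ in $I\times K$. This follows from the usual form, because the centered matrix $E$ of an $\eta$-regular pair satisfies $\|E\|_2^4\le\operatorname{tr}\big((EE^\top)^2\big)\le4\eta|I|^2|K|^2$.

**Lemma B.1 (Block reweighting).** *Let $Y$ have rank at most $r$, with rows grouped into blocks indexed by $x$, and let $\alpha>0$. There is a symmetric block-diagonal matrix $F$ with $0\preceq F\preceq\mathrm{Id}$ and $\|\mathrm{Id}-F\|_F^2\le r/\alpha$ such that every vector $z$ in the column space of $FY$ has $\|z_x\|^2\le\alpha\|z\|^2$ for all $x$.*

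*Proof.* Let $B$, with blocks $B_x$, have $r$ columns spanning the column space of $Y$. For an $r\times r$ matrix $\Sigma\succ0$, put

$$W_x=\big(\mathrm{Id}+\alpha^{-1}B_x\Sigma^{-1}B_x^\top\big)^{-1}.$$

Fix $\mu>0$. The continuous map $\Sigma\mapsto\mu\,\mathrm{Id}+\sum_xB_x^\top W_xB_x$ preserves the compact convex set $\{\mu\,\mathrm{Id}\preceq\Sigma\preceq\mu\,\mathrm{Id}+B^\top B\}$. Let $\Sigma$ be a fixed point, which exists by Brouwer's theorem. The definition of $W_x$ gives

$$W_x^{1/2}B_x\Sigma^{-1}B_x^\top W_x^{1/2}=\alpha(\mathrm{Id}-W_x).$$

Taking operator norms in this identity, and separately summing its traces, yields

$$B_x^\top W_xB_x\preceq\alpha\Sigma,\qquad \alpha\sum_x\operatorname{tr}(\mathrm{Id}-W_x)=\operatorname{tr}\big(\Sigma^{-1}(\Sigma-\mu\,\mathrm{Id})\big)\le r.$$

Let $\mu\to0$ along a subsequence on which all $W_x$ converge. The limits satisfy the same trace bound, and $B_x^\top W_xB_x\preceq\alpha\sum_{x'}B_{x'}^\top W_{x'}B_{x'}$. Take $F_x=W_x^{1/2}$ and use $(1-\sqrt w)^2\le1-w$ on $[0,1]$. □

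**Lemma B.2 (Mixing).** *Let $Y$ have blocks $Y_{xy}$ indexed by $I\times K$. Suppose $\|z_x\|^2\le\tau\|z\|^2/|I|$ for all $z$ in its column space, and $\|z_y\|^2\le\tau\|z\|^2/|K|$ for all $z$ in its row space. If (2) holds, then*

$$\sum_{(x,y)\in H\cap(I\times K)}\|Y_{xy}\|_F^2\ge(\delta_{IK}-\rho\tau)\|Y\|_F^2 .$$

*Proof.* Take a compact singular value decomposition $Y=P\Theta Q^\top$. Then $\|P_x\|_2^2\le\tau/|I|$ and $\|Q_y\|_2^2\le\tau/|K|$. Set $a_x=P_x^\top P_x\Theta$ and $b_y=\Theta Q_y^\top Q_y$. We have $\|Y_{xy}\|_F^2=\langle a_x,b_y\rangle$, and

$$\sum_x\|a_x\|_F^2\le\frac{\tau}{|I|}\|Y\|_F^2,\qquad\sum_y\|b_y\|_F^2\le\frac{\tau}{|K|}\|Y\|_F^2 .$$

By (2), $\big|\sum_{x,y}(\mathbf 1_H(x,y)-\delta_{IK})\langle a_x,b_y\rangle\big|\le\rho\tau\|Y\|_F^2$. □

**Proof of Theorem 4.3.** Set $\kappa=\varepsilon/25$, $\tau=C/\kappa$, and $\rho=\kappa/(2\tau)$, and apply the regularity lemma to $H$. Write $r=\lfloor Cns\rfloor$ and $\|Z\|_H^2=\sum_{(x,y)\in H}\|Z_{xy}\|_F^2$.

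Call a pair of parts *good* if it satisfies (2) and has density at least $\kappa$. Let $X^0$ agree with $X$ on the good pairs and vanish elsewhere. The other pairs contain at most $2\kappa n^2$ elements of $H$, so

$$\|X-X^0\|_F\le\sqrt{2\kappa}\,n\sqrt s. \tag{3}$$

For each row part $I$, apply Lemma B.1 to the block rows of $Z$ in $I$, with $\alpha=\tau/|I|$. Assemble the results into one block-diagonal matrix $F$. Obtain $F'$ from the column parts in the same way. Both $\|\mathrm{Id}-F\|_F^2$ and $\|\mathrm{Id}-F'\|_F^2$ are at most $rn/\tau\le\kappa n^2s$. This bound does not depend on the number of parts. Since $\|X^0\|_2\le1$,

$$\|X^0-FX^0F'\|_F\le\|(\mathrm{Id}-F)X^0\|_F+\|FX^0(\mathrm{Id}-F')\|_F\le2\sqrt\kappa\,n\sqrt s. \tag{4}$$

Let $Z'=FZF'$. On each good pair, the submatrix $Z'_{IK}$ satisfies the hypotheses of Lemma B.2, and $\delta_{IK}-\rho\tau\ge\kappa/2$. Therefore

$$\sum_{\text{good}}\|Z'_{IK}\|_F^2\le\frac2\kappa\|Z'\|_H^2\le\frac2\kappa\|Z\|_H^2 .$$

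Each $Z'_{IK}$ has rank at most $r$, each $X_{IK}$ has operator norm at most $1$, and there are at most $L^2$ pairs. Hence

$$\langle FX^0F',Z\rangle=\sum_{\text{good}}\langle X_{IK},Z'_{IK}\rangle\le\sqrt r\sum_{\text{good}}\|Z'_{IK}\|_F\le L\sqrt{2r/\kappa}\;\|Z\|_H. \tag{5}$$

The matrices in (3) and (4) are supported on blocks of $H$. Combining (3)–(5), for $n\ge2CL^2/\kappa^2$ we get

$$\langle X,Z\rangle\le\Big(4\sqrt\kappa+L\sqrt{2C/(\kappa n)}\Big)n\sqrt s\,\|Z\|_H\le\sqrt{\varepsilon}\,n\sqrt s\,\|Z\|_H .$$

Thus $2\langle X,Z\rangle-\|Z\|_H^2\le\varepsilon n^2s$, which is (1). □

## C From Arbitrary Layouts to Block Matrices

This appendix proves Theorem 4.2. A *partial matrix* is a matrix $X$ with a set $\Omega$ of observed cells, where we set $X$ to zero outside $\Omega$. For a fixed rank $r\ge1$, its *captured energy* is

$$\Phi(X)=\sup_{\operatorname{rank}Z\le r}\ \sum_{(x,y)\in\Omega}\big(2X_{xy}Z_{xy}-Z_{xy}^2\big).$$

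When $\Omega$ is the image of a layout, $\Phi(X)=\|X\|_F^2-\operatorname{dist}(X,\mathcal S_G(\pi,r))^2$. The objective is a sum over cells, and submatrices of $Z$ have rank at most $r$. This gives three properties.

- **(P1)** $0\le\Phi(X)\le\|X\|_F^2$.
- **(P2)** $\Phi$ is subadditive under any partition of $\Omega$.
- **(P3)** If we keep a uniformly random $n$ of $a$ rows, then $\Phi(X)/a\le\mathbb E\,\Phi(\text{sample})/n$. The same holds for columns, block rows, and block columns.

**Lemma C.1 (Replacing rows by second moments).** *Let $X$ be a random $a\times b$ partial matrix with a fixed observed set. Suppose its rows $X_x$ are independent, take finitely many values, and satisfy $\mathbb E\|X_x\|^4\le\Lambda^2$. Form a deterministic $\widehat X$ by replacing row $x$ with a block $\widehat X_x$ such that $\widehat X_x^\top\widehat X_x=\mathbb E X_x^\top X_x$. Every row of this block has the same observed columns as row $x$. Then, for an absolute constant $c$,*

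$$\mathbb E\,\Phi(X)\le\Phi(\widehat X)+c\Lambda\sqrt{arb\log(2a)},\qquad \Phi(\widehat X)\le r\sum_x\|\mathbb EX_x^\top X_x\|_2 .$$

*Proof.* For $A\in\mathbb R^{r\times b}$, let $A_x$ be $A$ with the columns unobserved in row $x$ set to zero. For a row vector $z$, define

$$f_{A,x}(z)=\max_{\beta\in\mathbb R^{1\times r}}\big(2\langle z,\beta A_x\rangle-\|\beta A_x\|^2-\|\beta\|^2\big)=zA_x^\top(\mathrm{Id}+A_xA_x^\top)^{-1}A_xz^\top .$$

This quadratic form lies between $0$ and $\|z\|^2$, and its matrix has trace at most $r$. Scaling $A$ up and $\beta$ down makes the penalty $\|\beta\|^2$ arbitrarily small. Consequently

$$\Phi(X)=\sup_A\sum_xf_{A,x}(X_x),\qquad\Phi(\widehat X)=\sup_A\sum_x\mathbb Ef_{A,x}(X_x).$$

The trace bound now proves the second claim.

If $a<rb$, the first claim follows from (P1). Otherwise, symmetrization with independent uniform signs $\sigma_x$ gives

$$\mathbb E\,\Phi(X)-\Phi(\widehat X)\le2\,\mathbb E\sup_A\sum_x\sigma_xf_{A,x}(X_x).$$

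Fix $X$ and put $\ell_x=\|X_x\|^2$. Round $f_{A,x}(X_x)$ down to a multiple of $\ell_x/a$, which changes the sum by at most $\sum_x\ell_x/a$. The rounded vector is determined by the signs of the $a^2$ polynomials

$$\det(\mathrm{Id}+A_xA_x^\top)\big(f_{A,x}(X_x)-j\ell_x/a\big),\qquad x,j\in[a].$$

These have degree at most $2r$ in $rb$ variables. Any $u\ge v$ real polynomials of degree at most $\Delta$ in $v$ variables have at most $(8e\Delta u/v)^v$ sign patterns, zeros included (Warren, 1968; Alon, 1995). So there are at most $(16ea^2)^{rb}$ rounded vectors, each of squared norm at most $\sum_x\ell_x^2$.

The sub-Gaussian maximal inequality bounds the expected maximum over these vectors by $\big(2rb\log(16ea^2)\sum_x\ell_x^2\big)^{1/2}$. Averaging over $X$ and using $\mathbb E\ell_x^2\le\Lambda^2$ completes the proof. □

**Proof of Theorem 4.2.** Since $G\le\sqrt N$, we may take $r=\lfloor Cs\sqrt N\rfloor$. The granularity assumption gives

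$$D\ge\gamma^2mk,\qquad\min(m,k)\ge\frac{D}{m+k}\ge\frac{\gamma\sqrt N d}{2}. \tag{6}$$

Set

$$\kappa=\varepsilon\gamma^3/6,\qquad n=\lfloor\kappa\sqrt N\rfloor,\qquad R=sN,\qquad b=R^4,\qquad a=R^6 .$$

Below, $o(1)$ tends to zero as $N\to\infty$, uniformly in $s$, $d$, and the layout. For large $N$ we have $r\le R$, $ns\le R$, $a\le m$, and $b\le k$. Moreover $r/R=o(1)$.

*Step 1: a random target.* Give a distinct *label* to each row and each column of each module. Every occupied cell carries two labels, and these determine the cell. Every label occurs in $d$ cells.

Choose independent uniform vectors $\xi_p\in\{\pm1\}^s$, one for each label $p$. Give the cell with labels $p,q$ the value $\langle\xi_p,\xi_q\rangle/\sqrt s$. This defines a random $X\in\mathcal S_L(s)$. Each occupied entry has second moment $1$ and fourth moment at most $3$, even after conditioning on one of its two vectors.

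It suffices to prove

$$\mathbb E\,\Phi(X)/(mk)\le\kappa+4\kappa/\gamma+o(1). \tag{7}$$

Indeed, (6) and (7) give $\mathbb E\,\Phi(X)<\varepsilon D=\varepsilon\,\mathbb E\|X\|_F^2$ for large $N$. Some outcome then has $\Phi(X)<\varepsilon\|X\|_F^2$. It is nonzero, and normalizing it proves the theorem.

*Step 2: confining each label to a line.* Sample $a$ rows and $b$ columns uniformly without replacement. By (P3), it suffices to bound the expected captured energy of the sample divided by $ab$.

Make a sampled cell unobserved if it shares a label with a sampled cell in a different row and a different column. Given that a cell is sampled, this has probability at most $2d\cdot ab/(mk)\le2/N$. By (P1) and (P2), these cells contribute $o(1)$ to (7).

Any two remaining cells with a common label share a row or a column. Hence all remaining cells with a given label lie in a single row or a single column. Choose such a line and call it the *owner* of the label. For a remaining cell $(x,y)$, let $O_{xy}$ be the set of its labels owned by row $x$. Its other labels are owned by column $y$. Divide the remaining cells into three types.

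1. $O_{xy}$ is empty.
2. $O_{xy}$ is nonempty, and at most $b/R$ remaining cells in row $x$ have this same set.
3. All other cells.

The types depend on the sample but not on the vectors $\xi_p$. By (P2), we may bound each type separately, with only its own cells observed.

*Step 3: types 1 and 2.* For type 1, use (P3) to keep $R$ rows. The $b$ columns are independent. Distinct entries are uncorrelated, because negating the vector of a label that belongs to just one of them negates their product. So each column has second-moment matrix at most $\mathrm{Id}$. Apply Lemma C.1 to the transpose with $\Lambda=\sqrt3R$, and divide by $Rb$. The contribution is at most

$$r/R+O\big(\sqrt{rR\log(2b)/b}\big)=o(1).$$

For type 2, condition on the vectors of all column-owned labels. The rows are then independent. By the same sign change, entries of a row with different sets $O_{xy}$ are uncorrelated. The second-moment matrix of each row is therefore block diagonal, with blocks of trace at most $b/R$. Apply Lemma C.1 with $\Lambda=\sqrt3b$, and divide by $ab$. The contribution is at most

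$$r/R+O\big(\sqrt{rb\log(2a)/a}\big)=o(1). \tag{8}$$

*Step 4: turning type 3 cells into blocks.* Two labels determine a cell, and $b/R\ge1$. A type 3 cell therefore has exactly one row-owned label $p_{xy}$ and one column-owned label $q_{xy}$. In each row, $p_{xy}$ takes at most $R$ values.

Condition again on the column-owned vectors. Replace row $x$ by rows $(x,p,l)$, where $p$ ranges over these values and $l\in[s]$. For each type 3 cell $(x,y)$, set

$$\widehat X_{(x,p,l),\,y}=\mathbf 1[p=p_{xy}]\,(\xi_{q_{xy}})_l/\sqrt s .$$

The Gram matrix of this block row has entries $\mathbf 1[p_{xy}=p_{xy'}]\langle\xi_{q_{xy}},\xi_{q_{xy'}}\rangle/s$. These are the conditional second moments of row $x$. Lemma C.1 lets us pass to $\widehat X$, with the same $o(1)$ error term as in (8).

Now use (P3) to keep $n$ block rows, and remove the conditioning. The resulting matrix has at most $nRs\le R^2$ rows. Its $b$ columns are independent, and each has squared norm at most $n$. Replace column $y$ by columns $(y,q,l')$, where $q$ ranges over the labels owned by $y$ and $l'\in[s]$. For each type 3 cell, set

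$$Y_{(x,p,l),\,(y,q,l')}=\mathbf 1[p=p_{xy},\ q=q_{xy},\ l=l']/\sqrt s .$$

The coordinates of the vectors $\xi_q$ are orthonormal random variables, so these blocks have the required second moments. Apply Lemma C.1 to the transpose with $\Lambda=n$. After division by $nb$, the error is $O\big(\sqrt{rR^2\log(2b)/b}\big)=o(1)$.

In $Y$, each type 3 cell has become a fully observed block of squared norm $1$. All other blocks are unobserved.

*Step 5: applying Theorem 4.3.* Use (P3) once more to keep $n$ block columns. It remains to bound the expected captured energy divided by $n^2$.

Averaged over all sampling steps, the retained lines form a uniformly random $n\times n$ submatrix of the original layout. Make a block unobserved if its cell shares a label with another retained cell in the same row or column. By (6), the expected number of such blocks, divided by $n^2$, is at most

$$2dn/\min(m,k)\le4\kappa/\gamma .$$

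By (P1) and (P2), this also bounds their contribution.

What remains of $\sqrt s\,Y$ is a partial permutation matrix with exactly $s$ ones in each observed block. For large $N$ we have $r\le(2C/\kappa)ns$. Theorem 4.3, with parameters $2C/\kappa$ and $\kappa$, bounds its captured energy by $\kappa n^2s$. After dividing by $s$ and $n^2$, it contributes at most $\kappa$. Adding all contributions proves (7). □

## D The Lower Bound at Fixed Granularity

We use a theorem of Erdős (1964). For fixed $\ell$, $z$, and $c>0$, every subset of density at least $c$ in a product of $\ell$ sufficiently large finite sets contains a product of $\ell$ sets of size $z$. We also use that a module with at most $s$ nonzero entries has rank at most $s$.

**Proof of Theorem 4.4(a).** Suppose $\mathcal S_L(s)\subseteq\mathcal S_G(\pi,r)$, and put $h=r/s+1$ and $\theta=\varepsilon/(6N)$. From $G\ge1$ we get $m+k\le2Nd$ and $m,k\ge d/2$.

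Call a module *heavy* in a row or column if it occupies at least $\theta d$ cells there. Let $w_x$ and $w_y$ count the modules heavy in row $x$ and in column $y$. Call an occupied cell heavy if its module is heavy in both its row and its column. Each module has at most $(m+k)\theta d\le2N\theta d^2$ cells that are not heavy.

*Claim.* If $d$ is large in terms of $N,s,\varepsilon$, then fewer than $\theta d^2$ heavy cells have $w_x+w_y>h$.

Suppose otherwise. Then at least $\theta d^2/(N4^N)$ such cells have the same module $i$, the same set $\mathcal P$ of modules heavy in their row, and the same set $\mathcal Q$ of modules heavy in their column. Here $i\in\mathcal P\cap\mathcal Q$ and $|\mathcal P|+|\mathcal Q|>h$.

Consider tuples of rows $(x_j)_{j\in\mathcal Q}$ and columns $(y_j)_{j\in\mathcal P}$ such that $(x_i,y_j)$ belongs to module $j$ for $j\in\mathcal P$, and $(x_j,y_i)$ belongs to module $j$ for $j\in\mathcal Q$. Each of our cells serves as $(x_i,y_i)$ in at least $(\theta d)^{|\mathcal P|+|\mathcal Q|-2}$ tuples. The tuples thus have density at least some $c(N,\theta)>0$. Erdős's theorem gives row sets $I_j$ and column sets $K_j$, all of size $Ns$, such that

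$$I_i\times K_j\subseteq\text{module }j\quad(j\in\mathcal P),\qquad I_j\times K_i\subseteq\text{module }j\quad(j\in\mathcal Q).$$

The sets $K_j$ are pairwise disjoint, as are the sets $I_j$.

Fix the update of module $i$ to have $s$ ones, in distinct rows and columns of $I_i\times K_i$, and zeros elsewhere. By placing $s$ ones in each other module of $\mathcal P$, we can make the fully occupied submatrix $I_i\times\bigcup_jK_j$ a partial permutation matrix of rank $s|\mathcal P|$. A possibly different choice gives $\bigcup_jI_j\times K_i$ rank $s|\mathcal Q|$. Each of these rank bounds is witnessed by a minor, which is a nonzero polynomial in the LoRA factors of the modules other than $i$. Some target in $\mathcal S_L(s)$ therefore satisfies both.

Represent this target as $BA$ with inner dimension $r$. Then $\operatorname{rank}B_{I_i,:}\ge s|\mathcal P|$ and $\operatorname{rank}A_{:,K_i}\ge s|\mathcal Q|$. Sylvester's inequality gives

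$$s=\operatorname{rank}(B_{I_i,:}A_{:,K_i})\ge s|\mathcal P|+s|\mathcal Q|-r>sh-r=s.$$

This contradiction proves the claim.

Every module thus has at least $(1-3N\theta)d^2$ heavy cells with $w_xw_y\le h^2/4$. For module $i$, let $\alpha_i=\sum1/w_x$ and $\beta_i=\sum1/w_y$, summing over the rows and the columns in which it is heavy. Then $\alpha_i\beta_i\ge4(1-3N\theta)d^2/h^2$, and

$$m+k\ge\sum_i(\alpha_i+\beta_i)\ge\frac{4Nd}{h}\sqrt{1-3N\theta}\ge\frac{4Nd}{h}\Big(1-\frac\varepsilon2\Big).$$

Hence $h\ge(2-\varepsilon)G$, that is, $r/(sG)\ge2-1/G-\varepsilon$. □

## E Layouts with Padding in One Row

Suppose a target consists of $z$ entries equal to $1/\sqrt z$, in distinct rows and columns of a fully occupied submatrix. By the Eckart–Young theorem, its squared distance to the GFA family is at least $1-r/z$.

**Proof of Proposition 4.5.** Choose $s$ cells from each module, one cell at a time, avoiding the padded row and all rows and columns already used. At each step at most $Ns(m+k)<d^2$ cells are forbidden, so a choice exists. Apply the bound above with $z=Ns$. □

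**Proof of Proposition 4.6.** In each published layout, all modules have the same width $q$. The cell $(x,y)$, indexed from zero, therefore lies in column $(xk+y)\bmod q$ of its module. Write $g=\gcd(k,q)$. We have $(k,q,g)=(13033,2048,1)$ on Qwen and $(18770,3072,2)$ on Llama. The budgets range from rank-one to rank-16 LoRA, and the largest global ranks are $141$ and $122$.

The top-left $6q\times6q$ submatrix is fully occupied. Each of its rows and columns contains exactly $6g$ cells with $(xk+y)\bmod q<g$. These cells form a regular bipartite graph, which has a perfect matching. The target supported on that matching uses only $g$ columns of each module, so every module has rank at most $g$.

On Qwen this gives squared distance at least $1-141/12288>0.988$. On Llama it gives $1-122/18432>0.993$ whenever the budget allows rank-two LoRA. At smaller Llama budgets, $r\le15$. There we keep only the matching cells with the more frequent of the two module column indices. Every module then has rank at most one, and the bound is $1-15/9216>0.993$.

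Conversely, pad any unit-norm update with zeros. The global matrix has at most $k$ singular values, so truncation to rank $r$ leaves squared error at most $1-r/k$. At the largest budgets this is $1-141/13033<0.990$ and $1-122/18770<0.994$. □

## F The Role of the Assumptions

**A common update scale.** GFA scales all modules equally. Theorem 4.2 fails if modules may have different fixed scales, as an adaptation of the degeneration of Strassen (1987) shows.

Arrange $N=n^2$ modules in a complete grid of blocks, and scale module $(x,y)$ by $\lambda^{(x+y)^2}$, where $0<\lambda<1$. For $s\le d$, write $X_{xy}=U_{xy}V_{xy}^\top$, where $V_{xy}$ has $s$ orthonormal columns. Set both factors to zero for indices outside $[n]^2$. For $2\le j\le2n$, define blocks

$$B_{xj}=\lambda^{j^2-2xj}U_{x,j-x},\qquad A_{jy}=\lambda^{-2yj}V_{j-y,y}^\top .$$

The scaled $(x,y)$ block of $BA$ equals $X_{xy}+\sum_{h\ne0}\lambda^{h^2}U_{x,y+h}V_{x+h,y}^\top$. The total error is at most $2\lambda\|X\|/(1-\lambda)$, which is arbitrarily small. The overhead is $(2n-1)/n<2$.

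**A uniform LoRA rank.** Theorem 4.1 does not extend to the larger family in which LoRA may allocate its budget freely among modules. Fix $N$ and $s$, and take any layout with $G\ge1$. Each module has density at least $1/N^2$ in the global matrix. For large $d$, Erdős's theorem shows that it occupies a full $Ns\times Ns$ submatrix.

Placing the identity there gives a single-module update of rank at most $Ns$, which fits the budget of uniform rank $s$. Representing it requires $r\ge Ns$, so the overhead is at least $N/G\ge\sqrt N$.
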